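# Musec Amplifies Spectral-Norm Errors by a Power of the Dimension, and Soft Musec Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Musec clips the singular values of its momentum and feeds the result back into the moving average. This bounds the momentum in spectral norm. We ask whether it also bounds the momentum's response to gradient errors in that norm. For matrices of smaller dimension $r$, clipping without feedback amplifies errors by $\mathcal O(\log r)$. We prove that with feedback the worst-case amplification is $r^{\theta+o(1)}$, and we identify $\theta$ for every saturation function in terms of its one-step Schatten Lipschitz constants. For Musec with averaging weight $\beta$, the exponent is $\frac12-\Theta(\sqrt\beta)$, and it lies between $0.398$ and $0.438$ at momentum $0.95$. A single gradient error that vanishes polynomially in $r$ can change the update by a constant fraction of the clipping threshold. For small $\beta$, it can almost reverse the update along one direction. Soft Musec, introduced as a cheap approximation, has amplification exactly one. Its cubic distortion of small singular values is necessary: every saturation function with $h(x)=x+o(x^3)$ has polynomial amplification once $\beta$ is small.

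## 1 Introduction

Muon (Jordan et al., 2024) and related optimizers measure a weight update by its spectral norm, which bounds the change in the action of a layer (Bernstein and Newhouse, 2024). Several recent methods enforce this bound by clipping singular values. SPECTRA (Jiang et al., 2026) and MuCon (Yi, 2026) clip the update and leave the momentum buffer alone. Musec (Liu et al., 2026) overwrites the buffer:

$$M_0=H(G_0),\qquad M_n=H\big((1-\beta)M_{n-1}+\beta G_n\big),\qquad W_{n+1}=W_n-\eta M_n. \tag{1}$$

Here $H$ truncates singular values at a threshold $D$. Liu et al. argue that this feedback improves spectral control of the trajectory. Their experiments use Soft Musec, in which $H$ applies $x\mapsto Dx/\sqrt{x^2+D^2}$ to the singular values, because this map can be approximated without an SVD.

A bounded state can still be very sensitive to its input. Suppose that two runs of (1) receive gradients differing by at most $\varepsilon$ in spectral norm. Clipping is nonexpansive in Frobenius norm, so their updates differ by at most $\sqrt r\,\varepsilon$. Without feedback, classical perturbation theory improves this to $\mathcal O(\varepsilon\log r)$. With feedback, an error is clipped many times, but it is also damped at every step. Which effect prevails?

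In this paper, we answer this question for general saturation functions. Our contributions are as follows.

- **The amplification exponent.** We show that the amplification is $r^{\theta+o(1)}$, where $\theta$ is the supremum of $1/p$ over the Schatten $p$-norms, $p>2$, in which one damped step can expand distances (Theorem 4.2). When $\theta>0$, the update has no dimension-free modulus of continuity.
- **Hard clipping is nearly as sensitive as possible.** For Musec we prove
$$\frac{\arcsin(1-\beta)}{\pi}\le\theta\le\frac{\pi}{2\pi+2\arccos((1-\beta)^2)}$$
(Theorem 4.4). The lower bound holds even if every gradient is arbitrarily close to $D$ times the identity.
- **Soft Musec is a borderline case.** In the family $x(1+|x|^q)^{-1/q}$, the amplification is bounded in $r$ for every $\beta$ exactly when $q\le2$, and it then equals one (Corollary 5.3). Soft Musec is $q=2$. Rounding off only the corner of the hard clip leaves an exponent that tends to $1/2$ as $\beta\to0$.

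| Method | Saturation | Fed back | Amplification |
|---|---|---|---|
| SPECTRA on a moving average | hard | no | $\mathcal O(\log r)$ |
| Musec | hard | yes | $r^{1/2-\Theta(\sqrt\beta)+o(1)}$ |
| Soft Musec | soft | yes | $1$ |

**Paper Organization.** Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 states the exponent theorem and applies it to Musec. Section 5 treats soft saturation, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

**Spectral Clipping in Optimizers.** Liu et al. (2026) analyze Musec as projected online gradient descent, using nonexpansiveness in Frobenius norm. The same soft saturation function appears without feedback in Jiang et al. (2026). Yi (2026) identifies singular values near the threshold as a source of ill-conditioning in computing a single clip, and mentions smoothing as a remedy. Li and Tsuchiya (2026) show that the smoothing caused by finitely many Newton–Schulz steps benefits Muon on nonsmooth objectives. We know of no earlier study of the spectral-norm sensitivity of (1).

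**Operator Lipschitz Functions.** A single application of a matrix function is well understood. The absolute value is not Lipschitz in operator norm (Kato, 1973), but it is Lipschitz in Schatten $p$-norm for $1<p<\infty$ (Davies, 1988). Potapov and Sukochev (2011) extended the latter result to all Lipschitz functions, and Caspers et al. (2014) found the optimal order $p^2/(p-1)$ of the constant. Goulart et al. (2020) give a $2\times2$ example in which projection onto the semidefinite cone expands spectral distance.

Two facts recorded by Aleksandrov and Peller (2016, §1.1) are closest to Section 5. A function with positive definite derivative has equal scalar and operator Lipschitz constants. A nonlinear function with a chord of slope one cannot have operator Lipschitz constant one. Our main addition to this literature is a construction that turns one-step expansion into polynomial growth under damped iteration, with no loss in the exponent.

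## 3 Preliminaries and Background

### 3.1 Notations

Matrices are real unless stated otherwise. We write $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values and $\|X\|_{S_p}$ for their $\ell_p$ norm. The spectral norm is $\|X\|_2=\|X\|_{S_\infty}$, and the Frobenius norm is $\|X\|_F=\|X\|_{S_2}$. The entrywise product is $\circ$, and
$$\widetilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$$
is the symmetric dilation. Throughout, $0<\beta<1$ and $\alpha=1-\beta$, so momentum $0.95$ corresponds to $\beta=0.05$. We rescale so that $D=1$.

### 3.2 Problem Formulation

**Definition 3.1.** A *saturation function* is an odd, bounded, nondecreasing, $1$-Lipschitz function $h\colon\mathbb R\to\mathbb R$ with $h'(0)=1$. It acts on a matrix with SVD $X=USV^\top$ by $H(X)=Uh(S)V^\top$.

Musec uses $h_\infty(x)=\max\{-1,\min\{x,1\}\}$. Soft Musec uses $h_2$, where $h_q(x)=x(1+|x|^q)^{-1/q}$.

**Definition 3.2.** The *amplification* $\mathcal A_r(h,\beta)$ is the smallest constant such that
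$$\|M_n-M_n'\|_2\le\mathcal A_r(h,\beta)\max_{j\le n}\|G_j-G_j'\|_2$$
for all $n$ and all pairs of runs of (1) on matrices whose smaller dimension is $r$.

The gradient sequences are arbitrary, as they are for a sequence of linear losses $\langle G_n,W\rangle$. Since $h'(0)=1$, we always have $\mathcal A_r\ge1$.

**Definition 3.3.** For $2\le p\le\infty$, let
$$\Lambda_p(h)=\sup_{A\ne B}\frac{\|H(A)-H(B)\|_{S_p}}{\|A-B\|_{S_p}},$$
where the supremum runs over matrices of all sizes. With the convention $\sup\emptyset=0$, set
$$\theta(h,\beta)=\sup\{1/p:\ 2<p<\infty,\ \alpha\Lambda_p(h)>1\}.$$

### 3.3 Clipping Without Feedback

SPECTRA applied to a moving average uses the update $H(\bar G_n)$, where $\bar G_n$ is a convex combination of past gradients. Errors of spectral norm at most $\varepsilon$ change $\bar G_n$ by at most $\varepsilon$.

By Caspers et al. (2014) and dilation, $\Lambda_p\le cp$ for a universal constant $c$ and all $2\le p<\infty$. Taking $p=2+\log r$ shows that the update changes by $\mathcal O(\varepsilon\log r)$. It also changes by $\mathcal O(\sqrt\varepsilon)$ uniformly in $r$, because Hölder functions of order $1/2$ are operator Hölder of that order (Aleksandrov and Peller, 2016, §1.7). Feedback destroys both bounds.

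## 4 Methodology

### 4.1 How Clipping Concentrates an Error

Clipping cannot increase the Frobenius norm of a difference, but it can move that norm into fewer directions. Let $R$ be the plane rotation through an angle $0<\varphi\le1/2$, and put $A=\mathrm{Diag}(\frac12,\frac32)$ and $B=A-R$. Then $\|B\|_2\le1$, and both singular values of $A-B$ equal one. After hard clipping, the difference is $R-\frac12e_2e_2^\top$, whose spectral norm is at least $(1+\frac14\sin^2\varphi)^{1/2}$.

Feedback allows such a step to be repeated. One runs many copies in parallel, regroups the enlarged singular values, and continues until the dimension is used up. The best building blocks are described by *Loewner matrices* of $h$. These are the square matrices with entries
$$K_{ij}=h[x_i,y_j]:=\frac{h(x_i)-h(y_j)}{x_i-y_j},$$
where $x_i\ne y_j$ for all $i,j$. Repetitions within $x$ or within $y$ are allowed. The next lemma is standard.

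**Lemma 4.1.** *Let $h$ be a saturation function.*

*(a) $\Lambda_p(h)=\sup\|K\circ E\|_{S_p}/\|E\|_{S_p}$, where $K$ runs over Loewner matrices and $E\neq0$. In particular, $\Lambda_2(h)=1$.*

*(b) If $K$ has nodes $x,y$ and $B=\mathrm{Diag}(x,y)$, then as $t\to0$,*
$$H\big(B+t\widetilde E+\mathcal O(t^2)\big)-H(B)=t\,\widetilde{K\circ E}+\mathcal O(t^2).$$

### 4.2 The Amplification Exponent

If $\alpha\Lambda_p\le1$, errors do not grow in Schatten $p$-norm, and passing to the spectral norm costs a factor $r^{1/p}$. Our main theorem shows that the best bound obtained in this way has the right exponent.

**Theorem 4.2.** *For every saturation function $h$ and every $\beta\in(0,1)$,*
$$\lim_{r\to\infty}\frac{\log\mathcal A_r(h,\beta)}{\log r}=\theta(h,\beta).$$
*Moreover, let $0<\vartheta<\theta(h,\beta)$. There are $c,C>0$, depending only on $h,\beta,\vartheta$, with the following property. For every $r\ge C$, there are two sequences of $r\times r$ gradients of spectral norm at most $C$ that agree except at step $1$ and satisfy*
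$$\|G_1-G_1'\|_2\le r^{-\vartheta},\qquad\|M_n-M_n'\|_2\ge c\quad\text{for some }n\le C\log r. \tag{2}$$

### 4.3 Sensitivity Analysis of Musec

To apply the theorem for small $\beta$, we need $\Lambda_p(h_\infty)$ near $p=2$. Interpolating the bound in Section 3.3 gives only $1+\mathcal O(p-2)$. The true order is $1+\Theta((p-2)^2)$.

**Lemma 4.3.** *For $2<p<\infty$, we have $\Lambda_p(h_\infty)\ge1/\sin(\pi/p)$. For $2<p<3$,*
$$\Lambda_p(h_\infty)\le\Big(\cos\frac{\pi(p-2)}2\Big)^{-1/2}.$$

Thus $\alpha\Lambda_p>1$ when $\sin(\pi/p)<\alpha$, while $\alpha\Lambda_p\le1$ when $p\le2+\frac2\pi\arccos(\alpha^2)$. Together with Theorem 4.2, this proves the following result.

**Theorem 4.4.** *The amplification of Musec is $r^{\theta+o(1)}$, where*
$$\frac{\arcsin(1-\beta)}{\pi}\le\theta\le\frac{\pi}{2\pi+2\arccos((1-\beta)^2)}.$$
*As $\beta\to0$, the gap $\frac12-\theta$ lies between $(1-o(1))\sqrt\beta/\pi$ and $(1+o(1))\sqrt{2\beta}/\pi$.*

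| $\beta$ | $1/8$ | $0.05$ | $0.01$ |
|---|---|---|---|
| Interval containing $\theta$ | $[0.339,0.410]$ | $[0.398,0.438]$ | $[0.454,0.471]$ |

The construction can be strengthened in either of two ways.

**Corollary 4.5.** *Consider Musec, and let $0<\vartheta<\arcsin(1-\beta)/\pi$.*

*(a) For any $\tau\in(0,1)$, the sequences in (2) can be chosen with every gradient within spectral distance $\tau$ of the identity. The constants then also depend on $\tau$.*

*(b) Alternatively, if $\beta\le1/144$, they can be chosen with $c=2-12\sqrt\beta$.*

**Remark 4.6.** If all gradients have norm at most one, nothing is clipped and no error is amplified. By (a), any fixed excess over the threshold permits polynomial amplification. In (b), there are unit vectors $u,v$ with $u^\top M_n'v\ge1-12\sqrt\beta$ and $u^\top M_nv\le-1+12\sqrt\beta$. The two runs therefore move in opposite directions along $uv^\top$, at nearly full speed when $\beta$ is small. Neither the limiting exponent $1/2$ nor the limiting distance $2$ can be exceeded.

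## 5 Soft Saturation

We now ask which saturation functions can safely be fed back. The positive part follows from the classical positive-definiteness criterion recalled in Section 2.

**Proposition 5.1.** *If $0<q\le2$, then $\mathcal A_r(h_q,\beta)=1$ for all $r$ and $\beta$. In particular, this holds for Soft Musec.*

Since $h_2(x)=x-x^3/2+\mathcal O(x^5)$, Soft Musec shrinks even small singular values. It is tempting to look for a smooth function that preserves them more accurately. Any improvement in the order of accuracy brings back polynomial amplification.

**Theorem 5.2.** *Let $h$ be a saturation function.*

*(a) If $h(x)=x+o(x^3)$ as $x\to0$, then $\theta(h,\beta)>0$ for all sufficiently small $\beta$.*

*(b) If $h(x)=x+\mathcal O(|x|^{q+1})$ for some $q>2$, then $\liminf_{\beta\to0}\theta(h,\beta)\ge\frac12-\frac1q$.*

*In particular, $\theta(h,\beta)\to\frac12$ whenever $h$ is the identity near zero, even if $h$ is infinitely differentiable.*

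Combining these two results with Theorem 4.2 locates the transition.

**Corollary 5.3.** *For $0<q\le\infty$, we have $\sup_r\mathcal A_r(h_q,\beta)<\infty$ for every $\beta\in(0,1)$ if and only if $q\le2$.*

**Remark 5.4.** The separation carries over to the weights. Suppose that each stochastic gradient is $\ell$-Lipschitz in $W$, with both sides measured in spectral norm. Run Soft Musec twice with the same initial point and samples, adding gradient errors of norm at most $\varepsilon$ to one run. By Proposition 5.1, $d_n=\max_{j\le n}\|W_j-W_j'\|_2$ satisfies $d_{n+1}\le d_n+\eta(\ell d_n+\varepsilon)$. Hence $d_n\le n\eta\varepsilon e^{n\eta\ell}$ in every dimension. For Musec, (2) gives $d_{n+1}\ge c\eta/2$ with $\ell=0$, $\varepsilon=r^{-\vartheta}$ and $n=\mathcal O(\log r)$.

## 6 Conclusion

Feeding the hard clip back into the momentum raises spectral-norm sensitivity from logarithmic to polynomial in the dimension. Soft Musec avoids this entirely, and its distortion of small singular values has the smallest order compatible with doing so.

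These are worst-case, asymptotic statements about the exact spectral maps. They do not conflict with convergence guarantees in Frobenius geometry. They do not address typical training runs or finite Newton–Schulz approximations. We have characterized and bracketed the exponent of Musec, but have not found it in closed form. We also leave open whether $h_q$ attains the bound $\frac12-\frac1q$ for $2<q<\infty$.

# Appendix

Appendix A proves the reduction to Loewner matrices, and Appendix B proves the exponent theorem. Appendices C and D treat hard clipping. Appendix E treats soft saturation.

## A Proof of Lemma 4.1

Since $h$ is odd, $H(A)=h(A)$ for symmetric $A$, and $h(\widetilde A)=\widetilde{H(A)}$ for every $A$. Dilation multiplies the $S_p$ norm by $2^{1/p}$, so it suffices to bound $\Lambda_p$ on symmetric matrices.

Let $A=U\,\mathrm{Diag}(x)U^\top$ and $B=V\,\mathrm{Diag}(y)V^\top$. By continuity, we may assume that their spectra are disjoint. Comparing entries gives
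$$U^\top(h(A)-h(B))V=K\circ\big(U^\top(A-B)V\big).$$
This proves the inequality $\le$ in (a). Since $0\le K_{ij}\le1$ and $h'(0)=1$, it also gives $\Lambda_2=1$.

For (b), set $Z_{ij}=E_{ij}/(y_j-x_i)$ and $\Omega=\begin{pmatrix}0&Z\\-Z^\top&0\end{pmatrix}$. The matrix $e^{t\Omega}$ is orthogonal, and
$$e^{t\Omega}Be^{-t\Omega}=B+t\widetilde E+\mathcal O(t^2),\qquad e^{t\Omega}h(B)e^{-t\Omega}=h(B)+t\,\widetilde{K\circ E}+\mathcal O(t^2).$$
The second matrix is the image of the first under $H$. Since $\Lambda_2=1$, changing the argument by $\mathcal O(t^2)$ changes the image by $\mathcal O(t^2)$. This proves (b). Letting $t\to0$ gives the inequality $\ge$ in (a). ∎

## B Proof of Theorem 4.2

### B.1 The Upper Bound

Let $2\le p<\infty$ satisfy $\alpha\Lambda_p\le1$. Replace the gradients of one run by those of the other, one at a time.

A change of spectral norm $\varepsilon$ at step $n-k$ has $S_p$ norm at most $r^{1/p}\varepsilon$. It therefore changes $M_n$ by at most $\Lambda_p(\alpha\Lambda_p)^kr^{1/p}\varepsilon\le r^{1/p}\varepsilon/\alpha$. The same argument in Frobenius norm gives the bound $\alpha^k\sqrt r\,\varepsilon$. Hence
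$$\mathcal A_r\le\sum_{k\ge0}\min\{r^{1/p}/\alpha,\ \alpha^k\sqrt r\}=\mathcal O_\beta(r^{1/p}\log r).$$
This applies to $p=2$ and to every $p>2$ with $1/p>\theta$. Thus $\mathcal A_r\le r^{\theta+o(1)}$.

### B.2 The Lower Bound

Since $\mathcal A_r\ge1$, it remains to prove (2). Fix $p>2$ with $1/p>\vartheta$ and $\alpha\Lambda_p>1$. All constants below are independent of $r$.

Suppose that $M_{n-1}'-M_{n-1}=\Delta$. For any matrix $B$, give both runs the gradient
$$G_n=(B-\alpha M_{n-1})/\beta. \tag{3}$$
Then $M_n=H(B)$, and the new difference is $H(B+\alpha\Delta)-H(B)$. We call this a *move* with *base* $B$. Since $h$ is bounded, bounded bases give bounded gradients.

The map $H$ commutes with direct sums and with orthogonal changes of left and right coordinates. We may therefore change coordinates between moves, and perform moves in parallel on the diagonal blocks of a block-diagonal $\Delta$. Idle coordinates receive base zero. A zero block of $\Delta$ remains zero.

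**Step 1: Equalizing singular values.** We take tensor powers and group equal singular values, a device familiar from entanglement concentration (Bennett et al., 1996).

By Lemma 4.1(a), there are a $d\times d$ Loewner matrix $K$ and a matrix $E$ with $\|E\|_{S_p}=1$ and $\lambda:=\alpha\|K\circ E\|_{S_p}>1$. The matrix $E^{\otimes k}$ has at most $(k+1)^d$ distinct nonzero singular values $s$. Its SVD gives $E^{\otimes k}=\sum_ssP_s$, where each $P_s$ is a partial isometry and $s\,(\operatorname{rank}P_s)^{1/p}\le1$.

We have $\|\alpha^kK^{\otimes k}\circ E^{\otimes k}\|_{S_p}=\lambda^k$. By the triangle inequality, some $P=P_s$, of rank $N$, satisfies
$$\|Q\|_{S_p}\ge\lambda^k(k+1)^{-d}N^{1/p},\qquad Q:=\alpha^kK^{\otimes k}\circ P.$$
Let $N'$ be an index $j$ that maximizes $j\,s_j(Q)^p$. Summing $1/j$ over $j\le d^k$ gives
$$\|Q\|_{S_p}^p\le(1+k\log d)\,N's_{N'}(Q)^p.$$
Since $\lambda>1$, we can fix $k$ so large that
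$$s_{N'}(Q)\ge3a/\alpha,\qquad a:=(N/N')^{1/p}. \tag{4}$$
On the other hand, $N's_{N'}(Q)^2\le\|Q\|_F^2\le\|P\|_F^2=N$. Thus $9a^2\le a^p$, and so $a>1$.

**Step 2: One round.** Put $w=2d^k$. We claim that there is $t_0>0$ with the following property for $0<t\le t_0$. Consider a symmetric $w\times w$ difference whose nonzero eigenvalues are $N$ pairs $\pm t$. Then $k+1$ moves, with bases bounded independently of $t$, turn it into a symmetric difference whose eigenvalues include $N'$ pairs $\pm at$.

In suitable orthonormal coordinates, the difference is $t\widetilde P$. Write $K^{\otimes k}=K_1\circ\cdots\circ K_k$, where the entry of $K_l$ at the multi-indices $(i,j)$ is $K_{i_lj_l}$. Each $K_l$ is a Loewner matrix. Applying Lemma 4.1(b) $k$ times yields $k$ moves, with fixed diagonal bases, that produce a symmetric difference $t\widetilde Q+\mathcal O(t^2)$.

By (4) and Weyl's inequality, for small $t$ this matrix has $N'$ positive and $N'$ negative eigenvalues $s$ with
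$$2at\le\alpha|s|\le C_0t.$$
Diagonalize it. For each such $s$, put $u=\alpha|s|$ and $g(b)=h(b+u)-h(b)$. Since $h'(0)=1$, we have $g(0)\ge h(2at)\ge at$ for small $t$. Since $\sum_{i\ge0}g(iu)\le\sup h$, some integer $0\le i\le\sup h/(at)$ has $g(iu)\le at$. By continuity, $g(b)=at$ for some $b\in[0,C_0\sup h]$.

The last move uses a diagonal base with entry $b$ when $s>0$, entry $b+u$ when $s<0$, and zero elsewhere. It sends the selected eigenvalues exactly to $\pm at$, which proves the claim.

**Step 3: Repeating the round.** Let $\rho=N/N'=a^p>1$. Given $m\ge1$, define $\nu_m=1$ and $\nu_j=\lceil\rho\nu_{j+1}\rceil$ for $1\le j<m$. Then $\nu_j\le\sum_{i=0}^{m-j}\rho^i$, so $\sum_j\nu_j\le C_1\rho^m$. Take the largest $m$ with $wC_1\rho^m\le r$, and put
$$t=t_0a^{-m}=\mathcal O(r^{-1/p}).$$

For large $r$, there is $0<\varepsilon\le2t/\beta\le r^{-\vartheta}$ with $h(\beta\varepsilon)=t$. Set $G_0=G_0'=G_1=0$, and let $G_1'$ be diagonal with $N\nu_1$ pairs $\pm\varepsilon$ and zeros elsewhere. Then $M_1'-M_1$ has $N\nu_1$ pairs of eigenvalues $\pm t$.

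In round $j=1,\dots,m$, form $\nu_j$ blocks. Each consists of $N$ pairs $\pm a^{j-1}t$ and $w-2N$ coordinates not used before. Apply Step 2 to all blocks in parallel. This produces $N'\nu_j$ pairs $\pm a^jt$, which is enough for the next round because $N'\nu_j\ge N\nu_{j+1}$.

At most $w\sum_j\nu_j\le r$ coordinates are used. At step $n=1+m(k+1)=\mathcal O(\log r)$, the difference has the eigenvalue $a^mt=t_0$. This proves (2) with $c=t_0$. ∎

## C Proof of Lemma 4.3

Throughout this appendix, $h=h_\infty$.

### C.1 The Lower Bound

We use the classical link between a corner of a function and triangular truncation (Davies, 1988). Take $x_i=1-\mu^{2i}$ and $y_j=1+\mu^{2j+1}$ for $1\le i,j\le d$. As $\mu\downarrow0$,
$$h[x_i,y_j]=\frac1{1+\mu^{2(j-i)+1}}\longrightarrow\mathbf 1\{i\le j\}.$$
By Lemma 4.1(a), $\Lambda_p$ is at least the $S_p$ norm of upper triangular truncation. This also holds for truncation of complex matrices: replace each complex entry by its real $2\times2$ representation and repeat each node twice.

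For a trigonometric polynomial $f$, let $T_d(f)=(\hat f(j-i))_{i,j\le d}$. Its upper triangular part is $T_d(P_+f)$, where $P_+$ keeps the nonnegative frequencies. The Avram–Parter theorem (Avram, 1988) gives
$$\frac1d\|T_d(f)\|_{S_p}^p\longrightarrow\frac1{2\pi}\int_0^{2\pi}|f(e^{it})|^p\,dt.$$
Hence $\Lambda_p$ is at least the norm of $P_+$ on complex $L^p$ of the circle. That norm is $1/\sin(\pi/p)$ (Hollenbeck and Verbitsky, 2000; the lower bound used here is due to Gohberg and Krupnik). ∎

All nodes in this argument can be taken arbitrarily close to $1$.

### C.2 A Trace Inequality

The next lemma draws a norm inequality from nilpotence, in the spirit of Matsaev's theorem on Volterra operators (Gohberg and Krein, 1970).

**Lemma C.1.** *Let $2<p<3$ and $\phi=\pi(p-2)/4$. If $X,Y$ are symmetric and $XY$ is nilpotent, then*
$$\big|\operatorname{tr}(X|X|^{p-2}Y)\big|\le\sin\phi\,\big(\operatorname{tr}|X|^p\big)^{1/2}\big(\operatorname{tr}(|X|^{p-2}Y^2)\big)^{1/2}.$$

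*Proof.* For $s>0$, put $R=I+s^2X^4$ and $T=R^{-1/2}(I+sXY)$. Nilpotence gives $\det(I+sXY)=1$, so
$$\operatorname{tr}(TT^\top-I)\ge\log\det(TT^\top)=-\operatorname{tr}\log R.$$
Expanding the left side and using $\operatorname{tr}(XY)=0$, we obtain
$$2s\operatorname{tr}\big((I-R^{-1})XY\big)\le s^2\operatorname{tr}(R^{-1}X^2Y^2)+\operatorname{tr}(\log R+R^{-1}-I).$$

Integrate this inequality against $s^{-1-p/2}\,ds$ over $(0,\infty)$. Work in an eigenbasis of $X$, and substitute $u=sx^2$ for each nonzero eigenvalue $x$. Zero eigenvalues contribute nothing. The integrals that arise are
$$\int_0^\infty\frac{u^{2-p/2}}{1+u^2}\,du=\frac\pi{2\sin\phi},\qquad\int_0^\infty\frac{u^{1-p/2}}{1+u^2}\,du=\frac\pi{2\cos\phi},$$
and, after integration by parts,
$$\int_0^\infty\Big(\log(1+u^2)-\frac{u^2}{1+u^2}\Big)\frac{du}{u^{1+p/2}}=\frac{4-p}p\cdot\frac\pi{2\cos\phi}.$$
It follows that
$$2\cot\phi\,\operatorname{tr}(X|X|^{p-2}Y)\le\operatorname{tr}(|X|^{p-2}Y^2)+\frac{4-p}p\operatorname{tr}|X|^p.$$

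The same inequality holds with $tY$ in place of $Y$ for every real $t$. Taking the discriminant gives the claim with constant $\sqrt{(4-p)/p}\,\tan\phi$. Finally,
$$\sin^2\phi\le\frac{\pi^2}{16}(p-2)^2\le\frac23(p-2)\le1-\frac{4-p}p.$$
Thus $(4-p)/p\le\cos^2\phi$, and the constant is at most $\sin\phi$. ∎

### C.3 The Upper Bound

Let $K$ be a Loewner matrix with nodes $z=(x,y)$. By continuity, assume that no node equals $\pm1$. Put $\zeta_i=\mathbf 1\{|z_i|<1\}$.

**Step 1: A random mask.** Draw independent uniform points $\xi_1,\xi_2,\dots$ from a bounded interval containing $[-1,1]$ and all nodes. We ignore events of probability zero. If $z_i\ne z_j$, let $\chi_{ij}$ be the indicator that the first point falling between $z_i$ and $z_j$ lies in $(-1,1)$. If $z_i=z_j$, let $\chi_{ij}=\zeta_i$.

The first point between two distinct nodes is uniform on that segment, so $\mathbb E\chi_{ij}=h[z_i,z_j]$. Consequently, $\widetilde{K\circ E}=\mathbb E[\chi\circ\widetilde E]$. By Lemma 4.1(a) and convexity, it suffices to prove that every symmetric $F$ satisfies
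$$\|\chi\circ F\|_{S_p}\le(\cos2\phi)^{-1/2}\|F\|_{S_p}. \tag{5}$$

**Step 2: The structure of the mask.** Let $\xi_*$ be the first point in $(-1,1)$. Suppose that an earlier point $\xi'$ lies between $z_i$ and $\xi_*$. Every segment from $z_i$ to a node either contains $\xi'$ or misses $[-1,1]$, so row $i$ of $\chi$ vanishes. Delete all such rows and columns. This preserves $\|\chi\circ F\|_{S_p}$ and does not increase $\|F\|_{S_p}$.

Split the remaining indices into $I_1=\{i:z_i>\xi_*\}$ and $I_2=\{i:z_i<\xi_*\}$. On $I_1\times I_2$, the first point between the nodes is $\xi_*$, so $\chi=1$ there. Therefore
$$F=X+Y_1+Y_2,\qquad X=\chi\circ F,$$
where $Y_l$ has entries $(1-\chi_{ij})F_{ij}$ on $I_l\times I_l$ and vanishes elsewhere. In particular, $Y_1Y_2=Y_2Y_1=0$.

For $i\in I_1$, let $t_i$ be the index of the first point between $z_i$ and $1$. If $i,j\in I_1$ and $t_i\le t_j$, then $\chi_{ij}=\zeta_i$. This is immediate when the two nodes are on the same side of $1$. Otherwise, the first point between them is $\xi_{t_i}$, which lies on the same side as $z_i$.

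Expand $\operatorname{tr}((XY_1)^k)$ as a sum over closed walks whose edges alternate between $X$ and $Y_1$. Only walks inside $I_1$ can contribute. At a vertex $i$ of the walk with the smallest $t_i$, the two adjacent edges carry the factors $\zeta_i$ and $1-\zeta_i$. Every term therefore vanishes. Since this holds for all $k\ge1$, the matrix $XY_1$ is nilpotent. The same argument at $-1$ applies to $XY_2$.

**Step 3: The norm bound.** Put $S=\operatorname{tr}|X|^p$ and $v_l=\operatorname{tr}(|X|^{p-2}Y_l^2)$. Lemma C.1 gives
$$\operatorname{tr}(|X|^{p-2}F^2)\ge S+\sum_{l=1}^2\big(v_l-2\sin\phi\,\sqrt{Sv_l}\big)\ge(1-2\sin^2\phi)S.$$
By Hölder's inequality, the left side is at most $\|X\|_{S_p}^{p-2}\|F\|_{S_p}^2$. This proves (5). ∎

## D Proof of Corollary 4.5

**Part (a).** Put $\tau'=\beta\tau/2$, and choose $p$ with $\vartheta<1/p<\arcsin(\alpha)/\pi$. We make four changes in Appendix B.2.

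1. By Appendix C.1, we choose $K$ with all nodes within $\tau'$ of $1$.
2. We use base entry $1$ wherever base entry zero was used.
3. In the last move of a round, we take $b=1-at$. This gives $g(b)=at$ because $u\ge2at$. We decrease $t_0$ so that $b$ and $b+u$ are within $\tau'$ of $1$ and $t_0\le\tau'$.
4. We start with $G_0=G_0'=G_1=(1-\tau')I$ and $G_1'=G_1+\Delta/\beta$. Here $\Delta$ is the required initial diagonal difference, with nonzero entries $\pm t$. No clipping occurs at these two steps, so $M_1'-M_1=\Delta$.

The construction changes coordinates only by orthogonal conjugation. Hence every base $B$, and every $M_n=H(B)$, is symmetric and within $\tau'$ of $I$. By (3), $\|G_n-I\|_2\le2\tau'/\beta=\tau$. The initial gradients satisfy the same bound. ∎

**Part (b).** Put $\delta=12\sqrt\beta\le1$ and $T=2-\delta$. Let $R$ be the plane rotation through $\delta/4$. For $0\le t\le T$, define
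$$A_t=\mathrm{Diag}(t/2,\,1+t/2),\qquad B_t=A_t-tR.$$
We have $\|B_0\|_2=1$ and
$$\|B_T\|_2\le\|A_T-TI\|_2+T\|R-I\|_2\le T/2+\delta/2=1.$$
By convexity, $\|B_t\|_2\le1$ on $[0,T]$. Therefore
$$H(A_t)-H(B_t)=tR-\tfrac t2e_2e_2^\top.$$
Multiplying on the left by $(Re_1)^\top$ shows that this matrix has spectral norm at least $\gamma t$, where
$$\gamma^2=1+\tfrac14\sin^2(3\sqrt\beta)\ge1+\tfrac94\beta(1-3\beta)\ge1+2.2\beta.$$
In particular, $\alpha^2\gamma^2\ge(1-2\beta)(1+2.2\beta)>1$.

A $2\times2$ difference with both singular values equal to $s\le T$ is $sR$ in suitable left and right coordinates. The move with base $B_{\alpha s}$ then produces a singular value of at least $\alpha\gamma s$.

Apply Theorem 4.2 with an exponent slightly larger than $\vartheta$, and let $c_0$ be its constant $c$. Choose an integer $l\ge0$ with $(\alpha\gamma)^lc_0\ge T$. Run $2^l$ identical copies of that construction in blocks of size $\lfloor r/2^l\rfloor$. Their largest singular values are equal. Pair them, apply the move above to each pair, and repeat with the largest resulting singular values until they reach $T$. This takes at most $l$ moves. Since $l$ does not depend on $r$, the initial error is at most $r^{-\vartheta}$ for large $r$. ∎

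## E Proofs for Section 5

### E.1 Proof of Proposition 5.1

Let $\Gamma$ be a gamma random variable with shape $1+1/q$ and unit scale. Then
$$h_q'(x)=(1+|x|^q)^{-1-1/q}=\mathbb Ee^{-\Gamma|x|^q}.$$
For $q\le2$, this is a mixture of characteristic functions of symmetric stable laws. Thus $h_q'(x)=\mathbb Ee^{i\xi x}$ for a real random variable $\xi$. With $U$ independent and uniform on $[0,1]$,
$$h_q[x,y]=\mathbb E\big[e^{i\xi Ux}\,e^{i\xi(1-U)y}\big].$$
Hence $K\circ E$ is an average of matrices obtained by multiplying $E$ on both sides by diagonal unitaries. Lemma 4.1(a) gives $\Lambda_\infty(h_q)\le1$.

If all gradient errors have norm at most $\varepsilon$, then $\|M_0-M_0'\|_2\le\varepsilon$ and
$$\|M_n-M_n'\|_2\le\alpha\|M_{n-1}-M_{n-1}'\|_2+\beta\varepsilon.$$
Induction gives $\mathcal A_r\le1$, and the reverse inequality always holds. ∎

### E.2 Proof of Theorem 5.2

Since $h$ is bounded, we can fix $y>0$ with $h(y)<y$. For small $x>0$, let $K$ have row nodes $(x,-x)$ and column nodes $(0,y)$. Put $g=h(x)/x$. Then $K_{11}=K_{21}=g$. Since $g\to1$ as $x\to0$, there is $\kappa>0$ such that
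$$K_{22}-K_{12}=\frac{2xy\,(g-h(y)/y)}{y^2-x^2}\ge2\kappa x$$
for all small $x$.

For $2<p<\infty$, define $t>0$ by $t^{p-2}=\kappa^2x^2/2$, and take
$$E=\frac1{\sqrt2}\begin{pmatrix}1&-t\\1&t\end{pmatrix}.$$
Its singular values are $1$ and $t$, so $\|E\|_{S_p}^2\le1+t^p$. Multiplying $K\circ E$ on the left by $(1,1)/\sqrt2$ gives
$$\|K\circ E\|_{S_p}^2\ge g^2+\kappa^2x^2t^2\ge1-2(1-g)+2t^p.$$
By Lemma 4.1(a), $\Lambda_p(h)>1$ as soon as
$$(\kappa^2x^2/2)^{p/(p-2)}>2(1-g). \tag{6}$$
In that case, $\theta(h,\beta)\ge1/p$ for all sufficiently small $\beta$.

In (a), we have $1-g=o(x^2)$. Fix a small $x$ with $2(1-g)<\kappa^2x^2/2$. Then (6) holds for all sufficiently large $p$.

In (b), we have $1-g=\mathcal O(x^q)$. Inequality (6) then holds for small $x$ whenever $2p/(p-2)<q$, that is, whenever $1/p<\frac12-\frac1q$.

Finally, if $h$ is the identity near zero, (b) applies to every $q>2$. Since $\theta\le\frac12$, the last assertion follows. ∎
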